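# A Short Proof of Uniform Consistency for Functional Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this article, we give a short proof of the two main theorems of Lee, Li, and Li (2024), which provide uniform convergence rates for estimators of the conditional covariance and partial correlation operators, and the consistency of the resulting functional PC-algorithm. We compare the fitted values of a ridge regression with those of the true regression on the same sample. This avoids both eigenfunction perturbation and the perturbation of inverse operators. The argument needs no eigenvalue gap, removes the factor $d^{3+\gamma}$ from the rates, where $d$ is the truncation level, and improves the dependence on the second ridge parameter from $\delta^{-3/2}$ to $\delta^{-1}$. One clause of the original statement, concerning conditional variances, can fail when all dependence vanishes asymptotically. We prove that clause under a necessary and sufficient condition, and all other assertions with no additional condition.

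**Keywords:** Conditional covariance operator, functional data, partial correlation operator, PC-algorithm, ridge regression, uniform consistency.

## 1. Introduction

In this article, we simplify the asymptotic theory for learning a directed acyclic graph (DAG) whose vertices are random functions. Lee, Li, and Li (2024), henceforth LLL, estimated such a graph by running the PC-algorithm (Spirtes et al., 2000) with tests based on a conditional covariance operator (CCO) or a partial correlation operator (PCO). Their main results, Theorems 3 and 4, bound the estimation errors of the two operators uniformly over conditioning sets, and deduce that the equivalence class of the graph is recovered. These results carry the high-dimensional theory of Kalisch and Bühlmann (2007) over to functional data.

The analysis has to deal with three difficulties. First, each function is truncated to its leading sample principal components. LLL handled this by bounding the error of every retained eigenfunction, which requires separated eigenvalues. We use only that the truncation is a best low-rank approximation. Second, the CCO estimator contains two regularized inverses. LLL passed through a chain of intermediate operators, perturbing the inverses along the way. We write the estimator in terms of ridge fitted values, whose error is given by a single three-term identity. Third, the PCO estimator contains inverse square roots. We observe that the smoothness assumption of LLL supplies factors that cancel them, so that only ordinary square roots need to be compared. All three steps are deterministic.

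Our approach has several precedents. The closest is Lundborg et al. (2022), who, building on Shah and Peters (2020), analyzed a functional conditional independence test through in-sample prediction errors, and showed that ridge regression controls these errors without eigenvalue spacing. We adopt that viewpoint. Their analysis concerns a single test, whereas we need a bound that accounts for truncation and holds for all conditioning sets at once. Exploiting the optimality of sample principal components is standard in the study of reconstruction error (see Reiß and Wahl, 2020). Regularized correlation operators were analyzed by Fukumizu et al. (2007), and factorizations like the one we use for the PCO appear as conditions in Li and Solea (2018) and Waghmare et al. (2023). Our concentration step follows the same route as that of LLL, and the passage from tests to graphs is that of Kalisch and Bühlmann (2007). More recently, Li and Tan (2026) used related conditional covariance estimators to find a causal order. We know of no other proof of the two theorems of LLL, and we invoke none of the results of that paper.

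Section 2 defines the operators, and Section 3 their estimators. Section 4 states the theorems and relates them to the original ones. Section 5 compares the two proofs and discusses the exceptional clause. All proofs are in the Appendix.

## 2. The model and two linear operators

Let $\mathsf V=\{1,\dots,p\}$ with $p\ge2$, and let $X=(X_1,\dots,X_p)$, where $X_i$ is a zero-mean random element of a separable Hilbert space $\Omega_i$. Both $p$ and the law of $X$ may change with the sample size $n$. The constants in our assumptions depend on neither $n$ nor the vertices. We write $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$ for the operator and Hilbert-Schmidt norms, $a_n\preceq b_n$ if $a_n/b_n$ is bounded, and $a_n\prec b_n$ if $a_n/b_n\to0$.

Let $\Sigma_{ij}=E(X_i\otimes X_j):\Omega_j\to\Omega_i$. A subscript $\mathsf S\subseteq\mathsf V$ refers to the element $X_{\mathsf S}=(X_l)_{l\in\mathsf S}$ of the direct sum of the $\Omega_l$, and an operator with an empty index set is zero. Our assumptions are numbered as in LLL, and each is the same as its counterpart or weaker.

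**Assumption 1** *For some $M_0>0$, $E\|X_i\|^2\le M_0$ for all $i\in\mathsf V$.*

**Assumption 2** *$X$ is Gaussian and faithful to a DAG $\mathsf G$. That is, $X_i\perp\!\!\!\perp X_j\mid X_{\mathsf S}$ exactly when $\mathsf S$ d-separates $i$ and $j$ in $\mathsf G$.*

**Assumption 3** *Whenever $j\notin\mathsf S$, we have ${\rm ran}(\Sigma_{\mathsf Sj})\subseteq{\rm ran}(\Sigma_{\mathsf{SS}})$, and the regression operator $M_{\mathsf Sj}=\Sigma_{\mathsf{SS}}^\dagger\Sigma_{\mathsf Sj}$ is Hilbert-Schmidt.*

Here $\dagger$ denotes the Moore-Penrose inverse. It enters our proofs only through the normal equation

$$\Sigma_{\mathsf Sj}=\Sigma_{\mathsf{SS}}M_{\mathsf Sj}.\tag{1}$$

For $i,j\notin\mathsf S$, the CCO is

$$\Sigma_{ij|\mathsf S}=\Sigma_{ij}-M_{\mathsf Si}^*\Sigma_{\mathsf{SS}}M_{\mathsf Sj}=\Sigma_{ij}-\Sigma_{i\mathsf S}M_{\mathsf Sj}.\tag{2}$$

By (1), the residual $e_i=X_i-M_{\mathsf Si}^*X_{\mathsf S}$ is uncorrelated with $X_{\mathsf S}$, and $\Sigma_{ij|\mathsf S}=E(e_i\otimes e_j)$. Hence $0\le\Sigma_{ii|\mathsf S}\le\Sigma_{ii}$ and $\|\Sigma_{ij|\mathsf S}\|_{\rm HS}\le M_0$. Like any cross-covariance operator (Baker, 1973, Theorem 1), the CCO factors as

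$$\Sigma_{ij|\mathsf S}=\Sigma_{ii|\mathsf S}^{1/2}R_{ij|\mathsf S}\Sigma_{jj|\mathsf S}^{1/2}\tag{3}$$

for a unique contraction $R_{ij|\mathsf S}$ that vanishes on $\ker(\Sigma_{jj|\mathsf S})$ and maps into $\overline{\rm ran}(\Sigma_{ii|\mathsf S})$. This contraction is the PCO. The next fact is known (LLL, Theorems 1 and 2), and we include its short proof.

**Proposition 1** *Under Assumptions 1 to 3, for distinct $i,j\notin\mathsf S$, the statements $\Sigma_{ij|\mathsf S}=0$, $R_{ij|\mathsf S}=0$, and $X_i\perp\!\!\!\perp X_j\mid X_{\mathsf S}$ are equivalent.*

## 3. Estimation

We recall the estimators of LLL, first for the operators and then for the graph.

### 3.1 Operator-level estimation

Let $X^1,\dots,X^n$ be i.i.d. copies of $X$, let $E_n$ be the sample mean, and let $\hat\Sigma_{ij}=E_n[(X_i-E_nX_i)\otimes(X_j-E_nX_j)]$. For an integer $d\ge1$, let $P_i$ be the orthogonal projection onto the $d$ leading eigenfunctions of $\hat\Sigma_{ii}$, and let $P_{\mathsf S}$ be block diagonal with blocks $P_l$, $l\in\mathsf S$. The truncated sample covariance is $\hat\Sigma^d_{ij}=P_i\hat\Sigma_{ij}P_j$, and likewise for index sets. Given ridge parameters $\epsilon,\delta\in(0,1]$, define

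$$\begin{aligned}
\hat M_{\mathsf Sj}&=(\hat\Sigma^d_{\mathsf{SS}}+\epsilon I)^{-1}\hat\Sigma^d_{\mathsf Sj},\\
\hat\Sigma_{ij|\mathsf S}&=\hat\Sigma^d_{ij}-\hat M_{\mathsf Si}^*\hat\Sigma^d_{\mathsf{SS}}\hat M_{\mathsf Sj},\\
\hat R_{ij|\mathsf S}&=(\hat\Sigma_{ii|\mathsf S}+\delta I)^{-1/2}\,\hat\Sigma_{ij|\mathsf S}\,(\hat\Sigma_{jj|\mathsf S}+\delta I)^{-1/2}.
\end{aligned}$$

The last two are the operators denoted by $\hat\Sigma^{d,\epsilon}_{X_iX_j|X_{\mathsf S}}$ and $\hat R^{d,\epsilon,\delta}_{X_iX_j|X_{\mathsf S}}$ in LLL.

### 3.2 Functional PC-algorithm

The algorithm starts from the complete undirected graph and proceeds through levels $\ell=0,1,\dots$. At level $\ell$, it takes each ordered adjacent pair $(i,j)$ and runs, in a fixed order, through the sets $\mathsf S$ of $\ell$ neighbors of $i$ other than $j$. If $X_i\perp\!\!\!\perp X_j\mid X_{\mathsf S}$ is accepted, it records $\mathsf S$ and marks the edge for deletion at the end of the level. It stops when a level has nothing to test. It then orients the v-structures using the recorded sets, and applies the rules of Meek (1995).

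The CCO version accepts when $\|\hat\Sigma_{ij|\mathsf S}\|_{\rm HS}<\rho_{\rm CCO}$, and the PCO version when $\|\hat R_{ij|\mathsf S}\|_{\rm HS}<\rho_{\rm PCO}$. We denote their outputs by $\hat{\mathsf E}_{\rm CCO},\hat{\mathsf E}_{\rm PCO}$, and their final levels by $\hat\ell_{\rm CCO},\hat\ell_{\rm PCO}$. The oracle version uses the true conditional independences, and has output $\mathsf E^0$ and final level $\ell^0$. The target is $\mathsf E_{\rm CPDAG}$, the completed partially directed acyclic graph that represents the Markov equivalence class of $\mathsf G$.

## 4. Asymptotic theory

Let $m\ge1$ be an integer. In statements about the graph, $m$ is at least the maximum degree of $\mathsf G$. Let $\mathsf H(m)$ be the set of triplets $(i,j,\mathsf S)$ with $i,j\notin\mathsf S$ and $|\mathsf S|\le m$. Let $\mathsf H_0(m)$ and $\mathsf H_1(m)$ be its subsets with $i\ne j$ and $i=j$, respectively. All of $m,d,\epsilon,\delta$ may depend on $n$. With $s(m)=\max\{\|M_{\mathsf Sj}\|_{\rm HS}:j\notin\mathsf S,|\mathsf S|\le m\}$, define

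$$\begin{aligned}
\xi&=m\epsilon^{-1}(\log p/n)^{1/2}+m\epsilon^{-1}d^{-\gamma}+\epsilon^{1/2}s(m),\\
\zeta&=m\epsilon^{-1}d^{3+\gamma}(\log p/n)^{1/2}+m\epsilon^{-1}d^{-\gamma}+\epsilon^{1/2}s(m),
\end{aligned}$$

where $\gamma$ is given in Assumption 4 below. The rate of LLL is $\zeta$, and ours is $\xi\le\zeta$.

As in LLL, the rates need only sub-Gaussian components: for some $b_0>0$,

$$E\exp\langle f,X_i\rangle\le\exp(b_0\langle f,\Sigma_{ii}f\rangle/2)\quad\text{for all }f\in\Omega_i,\ i\in\mathsf V.\tag{4}$$

### 4.1 Uniform convergence of CCO estimation

Let $\lambda_i^1\ge\lambda_i^2\ge\cdots$ be the eigenvalues of $\Sigma_{ii}$. Let $t(m)$ be the smallest nonzero value of $\|\Sigma_{ij|\mathsf S}\|_{\rm HS}$ over $\mathsf H_0(m)$, or $1$ if there is none, so that $t(m)\preceq1$.

**Assumption 4** *For some $\gamma>1$ and $c_1>0$, $\lambda_i^a\le c_1a^{-\gamma}$ for all $a\ge1$ and $i\in\mathsf V$.*

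**Assumption 5** *$t(m)\succ\xi$.*

The original Assumption 4 also requires $\lambda_i^a\succeq a^{-\gamma}$ and $\lambda_i^a-\lambda_i^{a+1}\succeq a^{-1-\gamma}$. Assumption 5 is a strong faithfulness condition, whose original form is $t(m)\succ\zeta$.

**Theorem 1** *Suppose Assumptions 1, 3, 4 and condition (4) hold, and $\xi\preceq1$.*

*(i) Uniform convergence rate:*

$$\max_{\mathsf H_0(m)}\|\hat\Sigma_{ij|\mathsf S}-\Sigma_{ij|\mathsf S}\|_{\rm HS}+\max_{\mathsf H_1(m)}\|\hat\Sigma_{ii|\mathsf S}-\Sigma_{ii|\mathsf S}\|=O_P(\xi),\tag{5}$$

$$\max_{\mathsf H(m)}\|\hat\Sigma_{ij|\mathsf S}-\Sigma_{ij|\mathsf S}\|_{\rm HS}=O_P(\xi+d^{1/2-\gamma}).\tag{6}$$

*(ii) Graph consistency: If Assumptions 2 and 5 also hold, and $\rho_{\rm CCO}=t(m)/2$, then*

$$P(\hat{\mathsf E}_{\rm CCO}=\mathsf E^0=\mathsf E_{\rm CPDAG},\ \hat\ell_{\rm CCO}=\ell^0)\to1.$$

Unlike $\zeta$, the rate $\xi$ decreases in $d$. The theorem therefore places no upper limit on the number of retained components.

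### 4.2 Uniform convergence of PCO estimation

Let $(\mu^a_{i,\mathsf S},\nu^a_{i,\mathsf S})$ be the eigenvalue-eigenfunction pairs of $\Sigma_{ii|\mathsf S}$ with $\mu^a_{i,\mathsf S}>0$. The partial correlation of the corresponding scores given $X_{\mathsf S}$ is

$$\rho^{a,b}_{i,j,\mathsf S}={\rm cor}(\langle\nu^a_{i,\mathsf S},e_i\rangle,\langle\nu^b_{j,\mathsf S},e_j\rangle)=\langle\nu^a_{i,\mathsf S},R_{ij|\mathsf S}\,\nu^b_{j,\mathsf S}\rangle.\tag{7}$$

Let $u(m)$ be the smallest nonzero value of $\|R_{ij|\mathsf S}\|_{\rm HS}$ over $\mathsf H_0(m)$, or $1$ if there is none.

**Assumption 6** *For some $c_0>0$, $\sum_{a,b}(\rho^{a,b}_{i,j,\mathsf S})^2/(\mu^a_{i,\mathsf S}\mu^b_{j,\mathsf S})\le c_0$ for all $(i,j,\mathsf S)\in\mathsf H_0(m)$.*

**Assumption 7** *$u(m)\succ\delta^{-1}\xi+\delta^{1/2}$.*

The formula for $\rho^{a,b}_{i,j,\mathsf S}$ printed in Assumption 6 of LLL does not display the conditioning on $X_{\mathsf S}$. Their accompanying text describes it as conditional, and (7) is the quantity used in the proof of their Lemma 9. The original Assumption 7 is $u(m)\succ\delta^{-3/2}\zeta+\delta^{1/2}$.

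**Theorem 2** *Suppose Assumptions 1, 3, 4, 6 and condition (4) hold, and $\xi\preceq1$.*

*(i) Uniform convergence rate:*

$$\max_{\mathsf H_0(m)}\|\hat R_{ij|\mathsf S}-R_{ij|\mathsf S}\|_{\rm HS}=O_P(\delta^{-1}\xi+\delta^{1/2}).$$

*(ii) Graph consistency: If Assumptions 2 and 7 also hold, and $\rho_{\rm PCO}=u(m)/2$, then*

$$P(\hat{\mathsf E}_{\rm PCO}=\mathsf E^0=\mathsf E_{\rm CPDAG},\ \hat\ell_{\rm PCO}=\ell^0)\to1.$$

### 4.3 Relation to the original theorems

The hypotheses of LLL imply ours. In particular, their Theorem 3 assumes $\zeta\prec t(m)\preceq1$, and their Theorem 4 assumes $\zeta\preceq1$, so $\xi\preceq1$ in both. Since $\xi\le\zeta$ and $\delta^{-1}\le\delta^{-3/2}$, Theorem 2 contains their Theorem 4. Likewise, Theorem 1 contains their Theorem 3(ii), and their Theorem 3(i) for $i\neq j$.

Their Theorem 3(i) also asserts the Hilbert-Schmidt rate $\zeta$ for $i=j$. The next proposition establishes this in every case in which it is true.

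**Proposition 2** *Under the hypotheses of Theorem 3(i) of LLL, its conclusion*

$$\max_{\mathsf H(m)}\|\hat\Sigma_{ij|\mathsf S}-\Sigma_{ij|\mathsf S}\|_{\rm HS}=O_P(\zeta)$$

*holds if and only if $d^{1/2-\gamma}\preceq\zeta$. This condition is satisfied whenever $s(m)\succeq\epsilon^{1/2}$, and in particular whenever $\max_{i\ne j}\|\Sigma_{ij}\|_{\rm HS}$ is bounded away from zero.*

For instance, the condition is automatic when $X_1,X_2,\dots$ is a fixed sequence with at least one correlated pair.

## 5. Discussions

### 5.1 Comparison of the two proofs

The original proof rests on eleven auxiliary results and four intermediate population operators. Ours rests on four lemmas and introduces no truncated or regularized version of the population CCO or PCO. Table 1 matches the steps.

| Step | LLL | This article |
|---|---|---|
| Concentration | Lemmas 2, 3; Theorem 6 | Lemma 1, by the same Bernstein inequality |
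| Truncation | Lemma 5; Theorem 7; perturbation of eigenfunctions | Lemma 2, by best rank-$d$ approximation |
| CCO | Lemmas 4, 6, 7; perturbation of inverses | Lemma 3, by one identity for fitted values |
| PCO | Proposition 5; Lemmas 8, 9; perturbation of $3/2$ powers | Lemma 4, by monotonicity of the square root |

Table 1: The steps of the two proofs.

### 5.2 The conditional variances

The condition in Proposition 2 does not follow from the other hypotheses, as the next example shows.

**Example 1** Let $p=n$, $m=1$, $d=\lfloor n^{1/20}\rfloor+1$, $\epsilon=d^{-1/4}$, and $r=d^{-13/8}$. For an orthonormal basis $\{\eta^a\}$, let $X_i=\sum_{a\ge1}a^{-1}z_{ia}\eta^a$. Here the $z_{ia}$ are jointly Gaussian standard normal variables, uncorrelated except that ${\rm cor}(z_{11},z_{21})=r$. Then $X$ is faithful to the DAG whose only edge is $1\to2$, and $\lambda_i^a=a^{-2}$ satisfies the original Assumption 4 with $\gamma=2$. Moreover, $s(1)=t(1)=r$, and

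$$\zeta=d^{21/4}(\log n/n)^{1/2}+2d^{-7/4}\preceq d^{-7/4}\prec t(1).$$

Thus all hypotheses of Theorem 3 of LLL hold, yet $d^{1/2-\gamma}=d^{-3/2}\succ\zeta$.

The discrepancy arises in the proof of their Lemma 7. There, $\sum_{a>d}\lambda_i^a$ is taken to be of order $d^{-\gamma}$ rather than $d^{1-\gamma}$, and covariances between a retained score and a discarded score are left out of the truncation error. Theorems 1 and 2 show that their conclusions about the PCO and the graph are unaffected.

## Appendix A. Appendix

Section A.1 gives the concentration and truncation bounds. Sections A.2 and A.3 prove Theorems 1 and 2, and Section A.4 proves the two propositions. We repeatedly use $\|ABC\|_{\rm HS}\le\|A\|\,\|B\|_{\rm HS}\|C\|$ and $\|B\|\le\|B\|_{\rm HS}$. Throughout, we write $s=s(m)$ and

$$\Delta=\max_{i,j\in\mathsf V}\|\hat\Sigma_{ij}-\Sigma_{ij}\|_{\rm HS},\qquad\theta=\Delta+\max_{i}\lambda_i^{d+1},\qquad\tau=\max_i\Big\{\sum_{a>d}(\lambda_i^a)^2\Big\}^{1/2}.$$

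### A.1 Supporting theoretical results

We need one probabilistic tool, Bernstein's inequality in a separable Hilbert space (Bosq, 2000, Theorem 2.5). If $EZ=0$ and $E\|Z\|^q\le q!\,b^q$ for all integers $q\ge2$, then the mean of $n$ i.i.d. copies of $Z$ satisfies

$$P(\|E_nZ\|>x)\le2\exp\{-nx^2/(4b^2+2bx)\},\qquad x>0.\tag{8}$$

**Lemma 1** *Under Assumption 1 and (4), if $\log p\preceq n$, then $\Delta=O_P\{(\log p/n)^{1/2}\}$.*

**Proof of Lemma 1:** Let $c_i^a$ be the coefficient of $X_i$ on the $a$th eigenfunction of $\Sigma_{ii}$, for $\lambda_i^a>0$. By (4), $P(|c_i^a|>x)\le2\exp\{-x^2/(2b_0\lambda_i^a)\}$, and integrating gives $E(c_i^a)^{2q}\le q!(4b_0\lambda_i^a)^q$. Minkowski's inequality, applied to $\|X_i\|^2=\sum_a(c_i^a)^2$, then yields $E\|X_i\|^{2q}\le q!(4b_0M_0)^q$.

To cover the sample means as well, put $X_0=1\in\mathbb R$. For $0\le i,j\le p$, let $Z_{ij}=X_i\otimes X_j-E(X_i\otimes X_j)$. By the Jensen and Cauchy-Schwarz inequalities,

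$$E\|Z_{ij}\|_{\rm HS}^q\le2^qE(\|X_i\|^q\|X_j\|^q)\le q!\,b^q,\qquad b=2\max(1,4b_0M_0).$$

Apply (8) with $x=c(\log p/n)^{1/2}$, and sum over the $(p+1)^2$ pairs. Since $\log p\preceq n$, the sum tends to zero as $c\to\infty$, uniformly in $n$. The lemma now follows from $\hat\Sigma_{ij}-\Sigma_{ij}=E_nZ_{ij}-E_nZ_{i0}\otimes E_nZ_{j0}$. □

For the truncation, we use the Eckart-Young-Mirsky theorem: the truncation of a positive Hilbert-Schmidt operator to its $d$ leading eigenfunctions is a best approximation of rank at most $d$, in both $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$.

**Lemma 2** *Under Assumptions 1 and 3, for all $i\ne l$,*

*(i) $\|(I-P_i)\hat\Sigma_{ii}\|\le\theta$;*

*(ii) $\|(I-P_i)\Sigma_{ii}\|\le2\theta$ and $\|(I-P_i)\Sigma_{ii}\|_{\rm HS}\le2\theta+\tau$;*

*(iii) $\|(I-P_i)\Sigma_{il}\|_{\rm HS}\le2\theta s$.*

**Proof of Lemma 2:** The operator $P_i\hat\Sigma_{ii}$ approximates $\hat\Sigma_{ii}$ at least as well as the rank-$d$ truncation of $\Sigma_{ii}$ does. Hence $(I-P_i)\hat\Sigma_{ii}$ has operator norm at most $\Delta+\lambda_i^{d+1}$, and Hilbert-Schmidt norm at most $\Delta+\tau$. This gives (i). Replacing $\hat\Sigma_{ii}$ by $\Sigma_{ii}$ adds at most $\Delta$ to either norm, which gives (ii). Finally, $\Sigma_{il}=\Sigma_{ii}M_{\{i\}l}$ by (1), so (iii) follows from (ii). □

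### A.2 Proof of Theorem 1

The rates follow from a bound that holds for each realization of the sample. Let

$$\omega=m\epsilon^{-1}\theta+\epsilon^{1/2}s.$$

**Lemma 3** *Suppose Assumptions 1 and 3 hold, and $\omega\le L$. There is a constant $C$, depending only on $M_0$ and $L$, such that, for all $(i,j,\mathsf S)\in\mathsf H(m)$,*

*(i) if $i\ne j$, then $\|\hat\Sigma_{ij|\mathsf S}-\Sigma_{ij|\mathsf S}\|_{\rm HS}\le C\omega$;*

*(ii) $\hat\Sigma_{ii|\mathsf S}\ge0$, $\|\hat\Sigma_{ii|\mathsf S}-\Sigma_{ii|\mathsf S}\|\le C\omega$, and $\|\hat\Sigma_{ii|\mathsf S}-\Sigma_{ii|\mathsf S}\|_{\rm HS}\le C\omega+2\tau$.*

**Proof of Lemma 3:** We write $\lesssim$ for an inequality up to a factor depending only on $M_0$ and $L$. Since $m\theta\le\epsilon\omega$, $\epsilon^{1/2}s\le\omega$, and $\epsilon\le1\le m$, we have

$$\theta\le m\theta\epsilon^{-1/2}\le\omega,\qquad\theta s\le m\theta s\epsilon^{-1/2}\le\omega^2,\qquad m\theta s^2\le\omega^3.\tag{9}$$

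Also, $\omega^q\lesssim\omega$ for $1\le q\le3$.

Define the data operator $A_l:\Omega_l\to\mathbb R^n$ by $A_lf=n^{-1/2}(\langle f,X_l^k-E_nX_l\rangle)_{k=1}^n$, and let $A_{\mathsf S}(f_l)_{l\in\mathsf S}=\sum_{l\in\mathsf S}A_lf_l$. Then $\hat\Sigma_{ij}=A_i^*A_j$, and likewise for index sets. In particular, $\|A_l\|^2\le M_0+\Delta\lesssim1$. By Lemma 2(i),

$$\|A_{\mathsf S}(I-P_{\mathsf S})\|^2\le\sum_{l\in\mathsf S}\|A_l(I-P_l)\|^2=\sum_{l\in\mathsf S}\|(I-P_l)\hat\Sigma_{ll}\|\le m\theta.\tag{10}$$

Let $B=A_{\mathsf S}P_{\mathsf S}$ and $T=B(B^*B+\epsilon I)^{-1}$, so that $K=TB^*$ is the hat matrix of the ridge regression. A singular value $\sigma$ of $B$ gives the singular value $\sigma/(\sigma^2+\epsilon)$ of $T$, and the eigenvalue $\sigma^2/(\sigma^2+\epsilon)$ of $K$. Hence

$$\|T\|\le\epsilon^{-1/2},\qquad0\le K\le I,\qquad(I-K)B=\epsilon T.\tag{11}$$

Let $F_j=KA_j$ and $Y_j=A_{\mathsf S}M_{\mathsf Sj}$ be the fitted values of the ridge regression and of the true regression. Since $\hat\Sigma^d_{\mathsf{SS}}=B^*B$ and $B\hat M_{\mathsf Sj}=F_jP_j$,

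$$\hat\Sigma_{ij|\mathsf S}=P_i(\hat\Sigma_{ij}-F_i^*F_j)P_j=P_iA_i^*(I-K^2)A_jP_j.\tag{12}$$

This shows that $\hat\Sigma_{ii|\mathsf S}\ge0$. We obtain the error bounds in three steps.

*Step 1: the fitted values.* Write $F_j-Y_j=K(A_j-Y_j)-(I-K)Y_j$, and split $A_{\mathsf S}=B+A_{\mathsf S}(I-P_{\mathsf S})$ in the second term. This gives

$$F_j-Y_j=TP_{\mathsf S}(\hat\Sigma_{\mathsf Sj}-\hat\Sigma_{\mathsf{SS}}M_{\mathsf Sj})-\epsilon TM_{\mathsf Sj}-(I-K)A_{\mathsf S}(I-P_{\mathsf S})M_{\mathsf Sj}.$$

Counting blocks, both $\|\hat\Sigma_{\mathsf Sj}-\Sigma_{\mathsf Sj}\|_{\rm HS}$ and $\|\hat\Sigma_{\mathsf{SS}}-\Sigma_{\mathsf{SS}}\|_{\rm HS}$ are at most $m\theta$. Thus (1) gives $\|\hat\Sigma_{\mathsf Sj}-\hat\Sigma_{\mathsf{SS}}M_{\mathsf Sj}\|_{\rm HS}\le m\theta(1+s)$. By (9) to (11),

$$\|F_j-Y_j\|_{\rm HS}\le\epsilon^{-1/2}m\theta(1+s)+\epsilon^{1/2}s+(m\theta)^{1/2}s\lesssim\omega.$$

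The same holds with $i$ in place of $j$. Consequently, $\|F_j\|\le\|A_j\|\lesssim1$ and $\|Y_i\|\le\|F_i\|+\|F_i-Y_i\|\lesssim1$.

*Step 2: their inner products.* By (2) and $Y_i^*Y_j=M_{\mathsf Si}^*\hat\Sigma_{\mathsf{SS}}M_{\mathsf Sj}$,

$$\begin{aligned}
\hat\Sigma_{ij}-F_i^*F_j-\Sigma_{ij|\mathsf S}={}&(\hat\Sigma_{ij}-\Sigma_{ij})-M_{\mathsf Si}^*(\hat\Sigma_{\mathsf{SS}}-\Sigma_{\mathsf{SS}})M_{\mathsf Sj}\\
&-(F_i-Y_i)^*F_j-Y_i^*(F_j-Y_j).
\end{aligned}$$

The first two terms have Hilbert-Schmidt norms at most $\theta$ and $m\theta s^2$, and Step 1 bounds the last two. By (9) and (12),

$$\|\hat\Sigma_{ij|\mathsf S}-P_i\Sigma_{ij|\mathsf S}P_j\|_{\rm HS}\lesssim\omega.\tag{13}$$

*Step 3: the outer projections.* We have

$$\Sigma_{ij|\mathsf S}-P_i\Sigma_{ij|\mathsf S}P_j=(I-P_i)\Sigma_{ij|\mathsf S}+P_i\{(I-P_j)\Sigma_{ji|\mathsf S}\}^*.$$

By (2), $(I-P_i)\Sigma_{ij|\mathsf S}$ differs from $(I-P_i)\Sigma_{ij}$ by $(I-P_i)\Sigma_{i\mathsf S}M_{\mathsf Sj}$. Since $i\notin\mathsf S$, Lemma 2(iii) bounds the Hilbert-Schmidt norm of this difference by $2m^{1/2}\theta s^2\lesssim\omega$. The same is true with $i$ and $j$ exchanged. Together with (13), this gives

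$$\Sigma_{ij|\mathsf S}-\hat\Sigma_{ij|\mathsf S}=(I-P_i)\Sigma_{ij}+P_i\{(I-P_j)\Sigma_{ji}\}^*+D,\qquad\|D\|_{\rm HS}\lesssim\omega.$$

In view of (9), assertion (i) follows from Lemma 2(iii), and the bounds in (ii) from Lemma 2(ii). □

For the graph, we use two classical facts about DAGs (Spirtes et al., 2000; Meek, 1995; see Colombo and Maathuis, 2014, Section 3.1).

(a) No set d-separates two adjacent vertices, whereas nonadjacent vertices $i,j$ are d-separated by the parents of $i$ or by the parents of $j$.

(b) Given the true skeleton and a d-separating set for every nonadjacent pair, the orientation step returns $\mathsf E_{\rm CPDAG}$.

**Proof of Theorem 1:** Since $\xi\preceq1$ implies $\log p\preceq n$, Lemma 1 and Assumption 4 give $\omega=O_P(\xi)$ and $\tau\preceq d^{1/2-\gamma}$. The event $\{\omega\le c\xi\}$ has probability arbitrarily close to one when $c$ is large. On this event, Lemma 3 applies to all triplets with $L=c\sup_n\xi$. This proves (i).

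For (ii), consider first the oracle version. By faithfulness and (a), it never deletes a true edge, so the parents of a vertex always remain among its neighbors. By (a) again, it deletes every false edge at some level $\ell\le m$. After that, no vertex has more than $m$ neighbors. It therefore tests only triplets in $\mathsf H_0(m)$, and $\mathsf E^0=\mathsf E_{\rm CPDAG}$ by (b).

By (5) and Assumption 5, with probability tending to one, $\|\hat\Sigma_{ij|\mathsf S}-\Sigma_{ij|\mathsf S}\|_{\rm HS}<t(m)/2$ throughout $\mathsf H_0(m)$. On this event, a triplet in $\mathsf H_0(m)$ is accepted exactly when its CCO is zero, which by Proposition 1 is the oracle decision. By induction over the tests, the two runs coincide. They thus have the same output and the same final level. □

### A.3 Proof of Theorem 2

We first prove an inequality for general operators, and then show that Assumption 6 provides the factorization it requires.

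**Lemma 4** *For $k=1,2$, let $U_k,\hat U_k$ be positive semidefinite operators with $\|U_k\|\le M_0$ and $\|\hat U_k-U_k\|\le x$. Let $Q$ be Hilbert-Schmidt, and suppose $\|\hat W-U_1QU_2\|_{\rm HS}\le x$. Then, with $y=2(x+\delta)\delta^{-1/2}$,*

$$\big\|(\hat U_1+\delta I)^{-1/2}\hat W(\hat U_2+\delta I)^{-1/2}-U_1^{1/2}QU_2^{1/2}\big\|_{\rm HS}\le x/\delta+y(2M_0^{1/2}+y)\|Q\|_{\rm HS}.$$

**Proof of Lemma 4:** Let $G_k=\hat U_k+\delta I$ and $h=x+\delta$, so that $\|G_k^{-1/2}\|\le\delta^{-1/2}$ and $\|G_k-U_k\|\le h$. We have $G_k\le U_k+hI\le(U_k^{1/2}+h^{1/2}I)^2$, and the same with $G_k$ and $U_k$ exchanged. Because the square root preserves the order of positive operators, $\|G_k^{1/2}-U_k^{1/2}\|\le h^{1/2}$. Hence $J_k=G_k^{-1/2}U_k$ satisfies

$$\|J_k-U_k^{1/2}\|\le\|G_k^{-1/2}(U_k-G_k)\|+\|G_k^{1/2}-U_k^{1/2}\|\le h\delta^{-1/2}+h^{1/2}\le y.$$

The operator in the statement equals

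$$G_1^{-1/2}(\hat W-U_1QU_2)G_2^{-1/2}+(J_1-U_1^{1/2})QJ_2^*+U_1^{1/2}Q(J_2-U_2^{1/2})^*.$$

These three terms have Hilbert-Schmidt norms at most $x/\delta$, $y(M_0^{1/2}+y)\|Q\|_{\rm HS}$, and $yM_0^{1/2}\|Q\|_{\rm HS}$. □

**Proof of Theorem 2:** For $(i,j,\mathsf S)\in\mathsf H_0(m)$, let $U_1=\Sigma_{ii|\mathsf S}$, $U_2=\Sigma_{jj|\mathsf S}$, and

$$Q=\sum_{a,b}\rho^{a,b}_{i,j,\mathsf S}\,(\mu^a_{i,\mathsf S}\mu^b_{j,\mathsf S})^{-1/2}\,\nu^a_{i,\mathsf S}\otimes\nu^b_{j,\mathsf S}.$$

Assumption 6 says that $\|Q\|^2_{\rm HS}\le c_0$. By (7), $R_{ij|\mathsf S}=U_1^{1/2}QU_2^{1/2}$, and so $\Sigma_{ij|\mathsf S}=U_1QU_2$ by (3).

Apply Lemma 4 with $\hat U_1=\hat\Sigma_{ii|\mathsf S}$ and $\hat U_2=\hat\Sigma_{jj|\mathsf S}$, which are positive semidefinite by (12), and with $\hat W=\hat\Sigma_{ij|\mathsf S}$. Take $x$ to be the left side of (5). It does not depend on the triplet, and $x=O_P(\xi)=O_P(1)$. Since $\delta\le1$,

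$$y\le2(x/\delta+\delta^{1/2}),\qquad y^2\le8(x^2/\delta+\delta)\le8(1+x)(x/\delta+\delta^{1/2}).$$

The bound in Lemma 4 is therefore $O_P(\delta^{-1}\xi+\delta^{1/2})$, which proves (i).

By (i) and Assumption 7, with probability tending to one, $\|\hat R_{ij|\mathsf S}-R_{ij|\mathsf S}\|_{\rm HS}<u(m)/2$ throughout $\mathsf H_0(m)$. By Proposition 1, every test in $\mathsf H_0(m)$ then returns the oracle decision. As in the proof of Theorem 1, the run coincides with the oracle run, which proves (ii). □

### A.4 Proofs of other theoretical results

**Proof of Proposition 1:** The first two statements are equivalent by (3) and the uniqueness of $R_{ij|\mathsf S}$. The pair $(e_i,e_j)$ is jointly Gaussian with $X_{\mathsf S}$ and uncorrelated with it, hence independent of it. Given $X_{\mathsf S}$, the pair $(X_i,X_j)$ is thus a translate of $(e_i,e_j)$. It follows that $X_i\perp\!\!\!\perp X_j\mid X_{\mathsf S}$ exactly when $e_i$ and $e_j$ are independent. For a Gaussian pair, this means $E(e_i\otimes e_j)=\Sigma_{ij|\mathsf S}=0$. □

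**Proof of Proposition 2:** Sufficiency follows from (6) and $\xi\le\zeta$. For necessity, note that $\hat\Sigma_{ii|\emptyset}$ has rank at most $d$. By the Eckart-Young-Mirsky theorem and the lower bound $\lambda_i^a\succeq a^{-\gamma}$ assumed in LLL, every sample satisfies

$$\|\hat\Sigma_{ii|\emptyset}-\Sigma_{ii|\emptyset}\|_{\rm HS}\ge\Big\{\sum_{a>d}(\lambda_i^a)^2\Big\}^{1/2}\succeq d^{1/2-\gamma}.$$

Next, if $s\succeq\epsilon^{1/2}$, then $\zeta\succeq\epsilon^{-1}d^{-\gamma}+\epsilon\ge2d^{-\gamma/2}\ge2d^{1/2-\gamma}$, because $\gamma>1$. Finally, (1) gives $\|\Sigma_{ij}\|_{\rm HS}\le M_0s$ for $i\ne j$, which yields the last assertion. □
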